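# Approximability of the minimal controllability problem on structural descriptor systems with minor-free Dulmage–Mendelsohn orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MCP1, the problem of making a solvable descriptor system structurally controllable with the fewest dedicated inputs. Terasaki and Sato proved it NP-hard and asked for tractable classes and approximation algorithms. We answer both questions in terms of the Hasse diagram of the Dulmage–Mendelsohn (DM) order. If this diagram excludes any fixed minor, MCP1 can be approximated within $1+1/e+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. Unless P = NP, no constant below $1+1/e$ works for all excluded minors. In fact, every smaller ratio is NP-hard to achieve for index-one systems whose diagrams have some fixed treewidth, which depends on the ratio. Moreover, MCP1 can be solved exactly in polynomial time if each connected component of the diagram has bounded cycle rank. For every other class of diagrams closed under minors and subdivisions, it is APX-hard.

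**Index Terms:** structural controllability, descriptor system, DM decomposition, hardness of approximation, graph minor

## I. Introduction

In a large network, the interconnections are often known while their strengths are not. Structural controllability [1] allows inputs to be placed using the interconnections alone. For networks with algebraic constraints, the standard model is the descriptor system

$$F\dot x(t)=Ax(t)+Bu(t),\tag{1}$$

where $F,A\in\mathbb R^{n\times n}$ and $F$ may be singular.

Terasaki and Sato [2] studied two minimal controllability problems (MCPs) for (1). In MCP0, an input may enter any number of equations. In MCP1, each input enters one equation. They solved MCP0 by maximum matching and reduced set cover to MCP1. They concluded that exact algorithms require a restricted class of systems, and they left approximation open.

Their reduction stores the set cover instance in the partial order of the DM components. It is therefore natural to ask how much can be gained when this order is simple. We call its undirected Hasse diagram the *DM diagram*. Let $\mathrm{opt}$ be the optimal value of MCP1, and let $\delta=n-\operatorname{rank}A$, where the rank is generic. Always $\delta\le\mathrm{opt}$, and $\delta$ is the optimal value of MCP0 whenever it is positive.

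Our contributions, all for solvable systems, are the following.

- For every $\varepsilon>0$, there is $w$ such that distinguishing $\mathrm{opt}=\delta$ from $\mathrm{opt}\ge(1+1/e-\varepsilon)\delta$ is NP-hard for DM diagrams of treewidth at most $w$ (Theorem 1). The set cover problem in these instances splits into pieces of constant size. Thus, MCP1 has a cause of hardness different from the one in [2].
- We match this bound. For every fixed excluded minor and fixed $\varepsilon>0$, a solution with at most $(1+\varepsilon)\,\mathrm{opt}+\delta/e$ inputs can be found in deterministic polynomial time (Theorem 2). The guarantee does not depend on the excluded minor.
- We solve MCP1 exactly when the connected components of the diagram have bounded cycle rank (Theorem 3). Unless P = NP, no other class closed under minors and subdivisions is tractable (Theorem 4).

The algorithms place no restriction on the size or internal structure of the DM components.

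Section II reviews earlier results, and Section III sets up the problem. Section IV proves the theorems, and Section V concludes.

## II. Previous results

### A. Concepts of graph theory

A *minor* of a graph is obtained by deleting nodes and edges and contracting edges. A *bridge* is an edge on no cycle. The *cycle rank* of a connected graph with $N$ nodes and $M$ edges is $M-N+1$. Graphs of treewidth at most $w$ have no $K_{w+2}$ minor.

**Proposition 1.** Fix $h$ and $\eta>0$. There are constants $c=c(h)$ and $b=b(h,\eta)$ such that every simple $K_h$-minor-free graph on $N$ nodes has the following properties.

1. It has at most $cN$ edges [3].
2. In polynomial time, one can delete at most $\eta N$ nodes so that each remaining connected component has at most $b$ nodes.

Property 2 is the separator theorem of [4], applied recursively as in [5].

### B. Results on MCPs

For $F=I$, both MCP0 [6] and MCP1 [7], [8] are solvable in polynomial time. If the inputs must be selected from prescribed columns, the problem is NP-hard [9], and logarithmic approximations are known [10].

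For descriptor systems, Clark et al. [11] applied matroid intersection to a special input structure. MCP0 with forbidden equations was solved in [12]. The reduction in [2] preserves the optimal value of set cover, so by [13] general MCP1 has no constant-factor approximation unless P = NP. We know of no earlier classification of MCP1 by its DM diagram.

### C. Results on approximation

A *label cover* instance is a simple bipartite graph $(U,U';E)$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. Labels $\sigma_u\in\Sigma$ and $\sigma_v\in\Sigma'$ satisfy the edge $uv$ if $\pi_{uv}(\sigma_u)=\sigma_v$.

**Proposition 2** ([14], [15]). For every $\theta>0$, there are finite alphabets $\Sigma,\Sigma'$ and integers $d_1,d_2$ with the following property. For instances with all degrees $d_1$ in $U$ and $d_2$ in $U'$, it is NP-hard to distinguish whether some labeling satisfies every edge or every labeling satisfies at most a fraction $\theta$ of the edges.

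We also use the APX-hardness of maximum three-dimensional matching when each element lies in at most three triples [16].

Our lower bound uses Feige's partition systems [15]. Our approximation algorithm uses the local search of Buchbinder and Feldman [17], which builds on Filmus and Ward [18]. The idea of carrying a linear cost through such a search without loss is due to Sviridenko, Vondrák, and Ward [19].

## III. Problem settings

The nonzero entries of $F$, $A$, and $B$ are algebraically independent. We assume solvability, that is, $\det(A-sF)\not\equiv0$. As in [2], system (1) is *structurally controllable* if $\operatorname{rank}[A-zF\mid B]=n$ for all $z\in\mathbb C$.

Let $V=\{1,\dots,n\}$ index the equations. For $S\subseteq V$, let $B_S$ be the generic diagonal matrix supported on $S$. We call $S$ *feasible* if (1) with $B=B_S$ is structurally controllable. The problem is

$$\text{(MCP1)}\qquad\text{minimize }|S|\quad\text{subject to }S\subseteq V\text{ feasible}.$$

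Permute the variables so that $A-sF$ has a nonzero diagonal. Draw an arc $j\to i$ whenever $(A-sF)_{ij}\ne0$. The strongly connected components of this digraph are the DM components. They form a poset $P$, where $p\preceq q$ means that $p$ is reachable from $q$. Writing $[i]$ for the component of $i$, we have

$$A_{ij}\neq0\ \Longrightarrow\ [i]\preceq[j].\tag{2}$$

The DM diagram $H$ joins $p\prec q$ when no component lies strictly between them. An *s-component* is a component whose diagonal block of $F$ is nonzero. Let $T$ be the set of s-components, which we also call *targets*.

For $Z\subseteq P$, let ${\uparrow}Z$ and ${\downarrow}Z$ be its upward and downward closures. We say that $Z$ *covers* the elements of ${\downarrow}Z$. A set of equations covers whatever its components cover. A *cover* is a set that covers all of $T$.

**Proposition 3** ([20]; see [2, Theorem 2] and [12, Corollary 1]). A set $S$ is feasible if and only if it is a cover and the rows of $A$ outside $S$ are linearly independent.

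Define

$$r(S)=\operatorname{rank}[A\mid B_S]-\operatorname{rank}A,\qquad \operatorname{null}(S)=|S|-r(S).$$

Then $r$ is the rank function of the matroid of unit vectors modulo the image of $A$, and it is computable by bipartite matching. The row condition in Proposition 3 says that $r(S)=\delta$. Any cover $C$ can be made feasible by greedily adding $\delta-r(C)$ equations. Hence

$$\mathrm{opt}=\delta+\min\{\operatorname{null}(C): C\subseteq V\text{ is a cover}\}.\tag{3}$$

The function $\operatorname{null}$ is nondecreasing, so the minimum is attained by an inclusion-minimal cover.

## IV. Analysis of MCP1

### A. Inapproximability for bounded treewidth

We first show that the matroid in (3) can carry information that the DM order does not reveal.

A *colored instance* consists of a nonempty bipartite graph with sides $X$ and $Y$ and no isolated nodes, a nonempty color set $\Omega$, and a partial map $\chi:X\cup Y\to\Omega$. A set $C\subseteq X\cup Y$ is *admissible* if each $y\in Y$ belongs to $C$ or has a neighbor in $C$. Its *waste* is $|C|-|\chi(C)|$, which is nondecreasing in $C$.

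**Lemma 1.** From a colored instance, one can construct in polynomial time a solvable system of index one with diagonal $F$ such that:

1. its DM diagram is the given graph together with one node adjacent to all of $Y$;
2. $\delta=|\Omega|$, and $\mathrm{opt}-\delta$ is the minimum waste of an admissible set;
3. any feasible $S$ yields, in polynomial time, an admissible set of waste at most $|S|-\delta$.

*Proof.* Identify $\Omega$ with the integers modulo $|\Omega|$. In the following equations, every term carries its own generic coefficient:

$$\begin{aligned}
&0=x_p &&(p\in X),\\
&\dot x_y=\bar x_y+\sum_{p\in X,\ p\sim y}x_p,\qquad \dot{\bar x}_y=x_y &&(y\in Y),\\
&\dot a_\omega=\bar a_\omega+z_{\omega-1}+\sum_{y\in Y}x_y,\qquad \dot{\bar a}_\omega=a_\omega &&(\omega\in\Omega),\\
&\dot z_\omega=a_\omega+\sum_{p:\ \chi(p)=\omega}x_p &&(\omega\in\Omega).
\end{aligned}$$

The algebraic equations determine the algebraic variables, so the system is solvable and has index one.

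Its DM components are the singletons $\{x_p\}$ for $p\in X$, the pairs $\{x_y,\bar x_y\}$ for $y\in Y$, and one *hub* containing all remaining variables. Each $p\in X$ is above its neighbors, and each $y\in Y$ is above the hub. The maximal targets are the elements of $Y$. This proves 1.

For $p\in X$, let $i(p)$ be its algebraic equation. For $y\in Y$, let $i(y)$ be the equation for $\dot{\bar x}_y$.

Consider a left null vector of $A$. The columns $\bar x_y$ and $\bar a_\omega$ force it to vanish on the equations for $\dot x_y$ and $\dot a_\omega$. The columns $z_\omega$ then impose nothing. The column $a_\omega$ makes its entries at the equations for $\dot{\bar a}_\omega$ and $\dot z_\omega$ proportional. The column $x_p$ does the same for $i(p)$ and the equation for $\dot z_{\chi(p)}$, or forces a zero at $i(p)$ if $p$ is uncolored. Thus, the left kernel has a basis with the pairwise disjoint supports

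$$N_\omega=\{\text{equations for }\dot z_\omega\text{ and }\dot{\bar a}_\omega\}\cup\{i(p):\chi(p)=\omega\}.$$

Consequently, $\delta=|\Omega|$, and $r(S)$ counts the sets $N_\omega$ that $S$ meets.

If $C$ is admissible, then $\{i(p):p\in C\}$ is a cover whose nullity is the waste of $C$. Conversely, let $S$ be feasible, and let $S'$ be its part outside the hub. The nodes whose components meet $S'$ form an admissible set $C$ with $|C|\le|S'|$ and $|\chi(C)|\ge r(S')$. Its waste is at most $\operatorname{null}(S')\le\operatorname{null}(S)=|S|-\delta$. With (3), this proves 2 and 3. ∎

For example, take a *fork*: one node $p\in X$ adjacent to two nodes of $Y$. Leave $p$ uncolored, and give its neighbors the two colors of $\Omega=\{1,2\}$. The unique smallest cover is $\{p\}$, but every feasible set containing $i(p)$ needs three inputs. Choosing the two neighbors gives $\mathrm{opt}=2$.

**Theorem 1 (lower bound).** For every $\varepsilon\in(0,1/e)$, there is $w$ such that it is NP-hard to distinguish

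$$\mathrm{opt}=\delta\qquad\text{from}\qquad\mathrm{opt}\ge(1+1/e-\varepsilon)\,\delta$$

for solvable index-one systems with diagonal $F$, $\delta\geq1$, and a DM diagram of treewidth at most $w$.

*Proof.* Choose an integer $d$ and then $\theta>0$ such that

$$\Bigl(1-\tbinom d2\theta\Bigr)(1-1/d)^d\ge 1/e-\varepsilon.\tag{4}$$

Take an instance from Proposition 2. Let $\Omega$ consist of all tuples $(v,u_1,\dots,u_d,\varphi)$, where $v\in U'$, the $u_i$ are neighbors of $v$ with repetition allowed, and $\varphi:\Sigma'\to\{1,\dots,d\}$. For $u\in U$ and $\sigma\in\Sigma$, put

$$W(u,\sigma)=\{(v,u_1,\dots,u_d,\varphi)\in\Omega: u_i=u\text{ and }\varphi(\pi_{uv}(\sigma))=i\text{ for some }i\}.$$

The choice of $v$ and $\varphi$ determines $i$. Hence every such set has the constant size $L=d_1d^{|\Sigma'|}d_2^{\,d-1}$. Moreover,

$$\delta=|\Omega|=|U'|\,d_2^{\,d}\,d^{|\Sigma'|}=|U|L.$$

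We now define a colored instance. For each $(u,\sigma)$, put into $X$ a block $X_{u,\sigma}$ of $L$ new nodes, colored bijectively by $W(u,\sigma)$. For each $u$ and each tuple in $\prod_{\sigma\in\Sigma}X_{u,\sigma}$, put into $Y$ an uncolored node adjacent to the members of that tuple.

Apply Lemma 1. Deleting the hub from the DM diagram leaves connected components with at most $w=|\Sigma|L+L^{|\Sigma|}$ nodes. Thus, the treewidth is at most $w$, and the construction has polynomial size.

Suppose that a labeling satisfies every edge. The set $C=\bigcup_uX_{u,\sigma_u}$ is admissible and has $\delta$ nodes. Each color $(v,u_1,\dots,u_d,\varphi)$ belongs to $W(u_i,\sigma_{u_i})$ for $i=\varphi(\sigma_v)$. Thus, $C$ has waste zero and $\mathrm{opt}=\delta$.

Suppose instead that every labeling satisfies at most a fraction $\theta$ of the edges. Let $C$ be admissible. Assume that, for some $u$, all the sets $M_\sigma=X_{u,\sigma}\setminus C$ are nonempty. Then $C$ contains all the nodes of $Y$ indexed by $\prod_\sigma M_\sigma$. For any fixed $\sigma_0$, there are at least $|M_{\sigma_0}|$ of them. Replacing them by $M_{\sigma_0}$ preserves admissibility, loses no color, and does not increase $|C|$.

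We may therefore assume that $C$ contains a whole block for each $u$. By monotonicity of waste, we may further assume that $C=\bigcup_uX_{u,\sigma_u}$. Its waste is then the number of colors missing from it.

Let each neighbor $u$ of $v$ propose the label $\pi_{uv}(\sigma_u)$. Let $p_v$ be the relative frequency of a most frequent proposal. Assigning these proposals to $U'$ shows that the average of $p_v$ is at most $\theta$.

Choose a color $(v,u_1,\dots,u_d,\varphi)$ uniformly, and let $\beta_i$ be the proposal of $u_i$ to $v$. Given $v$, two of these proposals coincide with probability at most $p_v$. Hence they are all distinct with probability at least $1-\binom d2\theta$. The color is missing exactly when $\varphi(\beta_i)\ne i$ for all $i$. For distinct proposals, this has probability $(1-1/d)^d$.

By (4), the waste is at least $(1/e-\varepsilon)\delta$. Lemma 1 completes the proof. ∎

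For fixed $\varepsilon$, the DM order of these systems depends only on $|U|$. The whole label cover instance is stored in the left kernel of $A$.

### B. A matching algorithm for minor-free diagrams

The systems above consist of small covering problems coupled only through the matroid. The next lemma shows that every minor-free diagram takes this form after a few components receive inputs.

**Lemma 2.** Fix $h$ and $\eta>0$. There is a constant $b$ with the following property. If $H$ has no $K_h$ minor and $C\subseteq P$ is a cover, one can find in polynomial time a set $Z\subseteq P$ and a partition $T\setminus{\downarrow}Z=T_1\cup\dots\cup T_g$ such that:

1. $|Z|\le\eta|C|$;
2. each $T_i$ is covered by at most $b$ elements;
3. the sets ${\uparrow}T_i$ are pairwise disjoint.

*Proof.* We grow a downward closed set $D$, initially empty. For $v\notin D$, *opening* $v$ creates the *cell* ${\downarrow}v\setminus D$, with *center* $v$, and adds this cell to $D$. A cell is connected in $H$, because a downward path ending outside $D$ stays outside $D$.

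First, open the elements of $C$ in turn, skipping those already in $D$. This gives $N\le|C|$ initial cells, which contain all targets. Each initial cell starts a *region*. The *weight* of a region is its number of cells.

Next, repeat the following step while possible. Find $v\notin D$ such that ${\downarrow}v\setminus D$ is adjacent to two regions that are not adjacent to each other. Open $v$, and merge its cell into the lighter of these two regions, breaking ties arbitrarily.

The regions remain disjoint and connected. Hence their adjacency graph $\Gamma$ is a minor of $H$ on $N$ nodes. Each step creates a new edge of $\Gamma$ between its two regions. By Proposition 1, there are at most $cN$ steps, and the final total weight is at most $(1+c)N$.

Put $\Delta=\lceil4c(1+c)/\eta\rceil$. At most $(1+c)N/\Delta$ regions have final weight at least $\Delta$. A step that raises a weight to a value above $\Delta$ creates an edge between two of these regions. Applying Proposition 1 to the subgraph that they induce gives

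$$\sum_{R}\max\{\operatorname{weight}(R)-\Delta,\,0\}\le c(1+c)N/\Delta\le\eta N/4.$$

Therefore, the regions of weight at least $2\Delta$ have total weight at most $\eta N/2$. Delete them from $\Gamma$. By Proposition 1, deleting at most $\eta N/(4\Delta)$ further regions leaves connected components with at most $b$ regions, for a constant $b$. These further regions also have total weight at most $\eta N/2$.

Let $Z$ be the set of centers of all cells in deleted regions. Then 1 holds, and every deleted region lies in ${\downarrow}Z$. Each target outside ${\downarrow}Z$ thus lies in the initial cell of a surviving region. Group these targets by the connected components of the remaining graph. Each group is covered by the centers of at most $b$ initial cells, which proves 2.

For 3, let $v$ be above two targets $t,t'\notin{\downarrow}Z$. Take downward paths in $H$ from $v$ to $t$ and to $t'$. Both avoid ${\downarrow}Z$. Once a path enters $D$, it stays in $D$ and passes through equal or adjacent surviving regions.

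It therefore suffices to compare the first regions met by the two paths. If $v\in D$, they coincide. Otherwise, both are adjacent to ${\downarrow}v\setminus D$, so they are equal or adjacent because no further step is possible. Thus, $t$ and $t'$ belong to the same group. ∎

Absorbing a connected set to create a new edge of a minor is a device used for protrusion decompositions [21]. Here the lighter-region rule is added because deleting a region costs one input per cell.

The following lemma adapts [17] to our setting. Its proof is in the Appendix.

**Lemma 3.** Fix an integer $\ell\ge1$. Given nonempty lists $\mathcal L_1,\dots,\mathcal L_g$ of subsets of $V$, one can find $C_i\in\mathcal L_i$ in deterministic polynomial time such that, for all choices $O_i\in\mathcal L_i$,

$$\sum_i|C_i|-r\Bigl(\bigcup_iC_i\Bigr)\le\sum_i|O_i|-r\Bigl(\bigcup_iO_i\Bigr)+(1+1/\ell)^{-\ell}\,\delta.$$

**Theorem 2 (upper bound).** Fix $h$ and $\varepsilon\in(0,1]$. For solvable systems whose DM diagram has no $K_h$ minor, a deterministic polynomial-time algorithm finds a feasible $S$ with

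$$|S|\le(1+\varepsilon)\,\mathrm{opt}+\delta/e\le(1+1/e+\varepsilon)\,\mathrm{opt}.$$

*Proof.* Put $\eta=\varepsilon/4$. Let $\tau\le\mathrm{opt}$ be the minimum size of a cover.

Starting from $C=T$, apply Lemma 2 and find a smallest cover of each $T_i$ by exhaustive search. Since the sets ${\uparrow}T_i$ are disjoint, these covers have total size at most $\tau$. Together with $Z$, they form a cover of size at most $\tau+\eta|C|$. If this cover is smaller than $C$, replace $C$ by it and repeat. At termination, $|C|\le\tau+\eta|C|$. Hence the last decomposition satisfies $|Z|\le2\eta\,\mathrm{opt}$.

Let $\mathcal L_i$ list all sets of at most $b/\eta$ equations that cover $T_i$. These lists are nonempty and have polynomial size.

Let $S^*$ be optimal, and let $S_i^*$ be its part in ${\uparrow}T_i$. The sets $S_i^*$ are disjoint, and $S_i^*$ covers $T_i$. If $|S_i^*|\le b/\eta$, put $O_i=S_i^*$. Otherwise, let $O_i$ cover $T_i$ with at most $b<\eta|S_i^*|$ equations.

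The sets of the first kind have a union of nullity at most $\operatorname{null}(S^*)=\mathrm{opt}-\delta$. Those of the second kind have total size at most $\eta\,\mathrm{opt}$. Thus,

$$\sum_i|O_i|-r\Bigl(\bigcup_iO_i\Bigr)\le(1+\eta)\,\mathrm{opt}-\delta.$$

Apply Lemma 3 with $\ell$ so large that $(1+1/\ell)^{-\ell}\le1/e+\eta$. Take $\bigcup_iC_i$ and one equation from each element of $Z$. Extend this cover greedily to a feasible set $S$. Then

$$|S|\le|Z|+\sum_i|C_i|+\delta-r\Bigl(\bigcup_iC_i\Bigr)\le(1+3\eta)\,\mathrm{opt}+(1/e+\eta)\delta.$$

The claim follows from $\delta\le\mathrm{opt}$. ∎

If $A$ is nonsingular, as in the reduction of [2], then $\delta=0$. For such systems with minor-free diagrams, Theorem 2 is a polynomial-time approximation scheme.

### C. The limit of exact algorithms

**Theorem 3.** Suppose that the system is solvable and each connected component of its DM diagram has cycle rank at most $k$. Then MCP1 can be solved in time $n^{k+O(1)}$. In particular, it is solvable in polynomial time when the diagram is a forest.

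*Proof.* We solve a slightly more general problem. An instance consists of a square generic matrix $A$, a partially ordered partition $P$ of its indices satisfying (2), and an arbitrary set $T\subseteq P$. Feasibility is defined by the conditions of Proposition 3, so (3) still holds.

An instance can be restricted to a downward closed subset of $P$, whose Hasse diagram is the induced subgraph. An instance with a disconnected diagram splits into independent instances. We therefore assume that $H$ is connected.

Let $U\subseteq P$ be upward closed. By (2), its rows have nonzero entries only in its own columns. Thus, we have the following fact.

**(D)** A set $S$ avoiding $U$ is feasible if and only if the principal submatrix $A[U]$ is nonsingular, $T\cap U=\emptyset$, and $S$ is feasible for the restriction to $P\setminus U$.

*Step 1: disjoint upward closures.* Suppose that the sets ${\uparrow}t$ are pairwise disjoint for the maximal targets $t$. The minimal covers consist of one equation from each of these sets, so they have equal size. By (3), it suffices to maximize $r$ over them. This is an intersection of the matroid of $r$ with a partition matroid, and it is solvable in polynomial time [22]. This case parallels the solution for $F=I$ in [7].

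*Step 2: upward closures containing only bridges.* Suppose that, for every $t\in T$, all edges inside ${\uparrow}t$ are bridges of $H$.

Fix a root of $H$. Each bridge $f$ cuts off a *far side* $P_f$ that does not contain the root. Call $f$ *ascending* if its upper end is in $P_f$, and *descending* otherwise.

If all edges inside ${\uparrow}t$ and inside ${\uparrow}t'$ are ascending, and $t,t'$ are incomparable, then these two sets are disjoint. Indeed, a minimal common upper bound would be the far end of two distinct bridges. This is impossible, since a simple path from the root to the far end of a bridge must finish with that bridge.

We now remove the descending bridges from the sets ${\uparrow}t$ by changing $T$. Process them in increasing order of $|P_f|$. Let $f$ have ends $m'\prec m$, with $m'\in P_f$. The set $P_f$ is downward closed, and its descending bridges have already been processed.

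Hence Step 1 solves the restriction to $P_f$. Let its optimal value be $\alpha$. Step 1 also solves this restriction with the targets in ${\downarrow}m'$ removed. Let that value be $\alpha_0$. One input in $m'$ covers the removed targets, so $\alpha\in\{\alpha_0,\alpha_0+1\}$. Replace $T$ by

$$T'=\begin{cases}T\setminus{\downarrow}m'&\text{if }\alpha=\alpha_0,\\ (T\setminus{\downarrow}m')\cup\{m\}&\text{if }\alpha=\alpha_0+1.\end{cases}$$

We check that solutions can be converted in both directions without increasing their size. A set meeting ${\uparrow}m$ is feasible for $T$ exactly when it is feasible for $T'$. For a set avoiding ${\uparrow}m$, fact (D) applies. Since $P_f$ is a connected component of $P\setminus{\uparrow}m$, the part of such a solution in $P_f$ can be replaced independently of the rest.

- If $\alpha=\alpha_0$, every solution for $T$ is a solution for $T'$. A solution for $T'$ avoiding ${\uparrow}m$ has at least $\alpha_0$ inputs in $P_f$. Replace them by the local solution of size $\alpha$.
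- If $\alpha=\alpha_0+1$, every solution for $T'$ is a solution for $T$. A solution for $T$ avoiding ${\uparrow}m$ has at least $\alpha$ inputs in $P_f$. Replace them by the local solution of size $\alpha_0$ and one input in $m$.

No set ${\uparrow}t$ with $t\in T'$ contains the edge $f$. If $m$ was added, some old target lay in ${\downarrow}m'$, and its upward closure contained ${\uparrow}m$. Thus, the change introduces no nonbridge and no processed bridge. Once all descending bridges are processed, Step 1 solves the whole instance.

*Step 3: branching.* Let $Q$ be the set of upper ends of nonbridges. An optimal solution either covers $Q$ or avoids ${\uparrow}m$ for some $m\in Q$.

For the first case, replace $T$ by the maximal elements of $T\cup Q$. A nonbridge inside ${\uparrow}t$ would have its upper end in $Q$ and strictly above $t$, contradicting maximality. Hence Step 2 applies.

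For the second case, try each $m\in Q$. Check the conditions on $U={\uparrow}m$ in (D), and recurse on $P\setminus U$ if they hold. Since $m$ lies on a cycle, each remaining connected component has cycle rank at most $k-1$.

Return the smallest solution found. There are at most $n$ choices at each of at most $k$ levels, which gives the stated time. ∎

**Theorem 4 (classification).** Let $\mathcal G$ be a class of graphs closed under minors and edge subdivisions. Restrict MCP1 to solvable systems whose DM diagram lies in $\mathcal G$.

1. If the connected members of $\mathcal G$ have bounded cycle rank, MCP1 is solvable in polynomial time.
2. If their cycle rank is unbounded and $\mathcal G$ omits some graph, MCP1 is APX-hard. It is approximable in polynomial time within $1+1/e+\varepsilon$ for every fixed $\varepsilon>0$.
3. If $\mathcal G$ contains all graphs, MCP1 has no polynomial-time constant-factor approximation unless P = NP.

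Unless P = NP, no constant below $1+1/e$ is a polynomial-time approximation ratio for every class in case 2.

*Proof.* Case 1 is Theorem 3, and case 3 follows from [2] and [13]. The algorithm in case 2 is Theorem 2. The last assertion follows from Theorem 1, because the graphs of treewidth at most $w$ form a class in case 2 for each $w\ge2$.

It remains to prove APX-hardness in case 2. Take a connected member of $\mathcal G$ with large cycle rank, and a spanning tree of it. Subdivide each nontree edge three times, and contract the tree. This shows that $\mathcal G$ contains every graph consisting of four-cycles that share one node.

Take a three-dimensional matching instance with $M$ triples, in which each element occurs between one and three times. Let $\mu$ be its optimal value. Each triple meets at most six others, so $\mu\ge M/7$.

Use the elements and the triples as colors. For each triple $j=\{\alpha,\beta,\gamma\}$, create two forks:

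| | Node in $X$ | Two nodes in $Y$ |
|---|---|---|
| First fork | color $j$ | colors $\alpha,\beta$ |
| Second fork | uncolored | colors $j,\gamma$ |

Lemma 1 gives a system with $\delta\le4M$. Its diagram consists of $2M$ four-cycles through the hub, so it lies in $\mathcal G$.

Given a maximum matching, choose the four nodes in $Y$ for each matched triple, and the two nodes in $X$ for every other triple. This admissible set has waste $M-\mu$.

Conversely, take an admissible set of waste $s$. Delete $s$ nodes so that the remaining nodes are colored and have distinct colors. Consider a triple $j$ whose forks lose no node. Its uncolored node was not chosen, so both nodes in $Y$ of its second fork were chosen. Color $j$ is then taken, so both nodes in $Y$ of its first fork were chosen too. The triple therefore uses the colors $\alpha,\beta,\gamma$. Such triples are pairwise disjoint, and there are at least $M-s$ of them.

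Thus, $\mathrm{opt}=\delta+M-\mu\le35\mu$. By Lemma 1, a feasible set of size $\mathrm{opt}+a$ yields a matching of size at least $\mu-a$. This is an L-reduction, which proves APX-hardness. ∎

For example, forests belong to case 1. Cacti, series-parallel graphs, and planar graphs belong to case 2.

## V. Conclusion

We examined how far restrictions on the DM order can improve the results of [2] on MCP1. Excluding any fixed minor reduces the approximation ratio to $1+1/e+\varepsilon$. Unless P = NP, this constant is optimal over all excluded minors. Among classes closed under minors and subdivisions, exact polynomial-time solution is then possible precisely when the connected members have bounded cycle rank.

The treewidth in Theorem 1 depends on $\varepsilon$, so we have not determined the best ratio for an individual class such as planar diagrams. The exponent of the running time in Theorem 2 also depends on $h$ and $\varepsilon$, and a practical algorithm with the same guarantee remains to be found.

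## Appendix: Proof of Lemma 3

We use the potential of [17], rescaled and with a linear cost subtracted. For each $i$, maintain a set $C_i\in\mathcal L_i$ and a tag $\kappa_i\in\{1,\dots,\ell\}$.

For a set $J$ of tags, let $C_J=\bigcup_{i:\kappa_i\in J}C_i$. Let $C_J^{-i}$ be the same union with the index $i$ omitted. Let $\rho_j$ be the average of $r(C_J)$ over $|J|=j$, so that $\rho_0=0$ and $\rho_\ell=r(\bigcup_iC_i)$. With $q=1+1/\ell$, define

$$\Phi=\sum_{j=1}^{\ell}\frac{q^{\,j-1-\ell}}{j}\,\rho_j-\sum_i|C_i|.$$

Change one pair $(C_i,\kappa_i)$ at a time as long as $\Phi$ increases. The values of $\Phi$ are polynomially bounded and have a common denominator depending only on $\ell$. Thus, the search stops in polynomial time.

Consider the final state, and put $O=\bigcup_iO_i$. Replace $(C_i,\kappa_i)$ by $O_i$ with a uniformly random tag. For $|J|=j$, submodularity shows that the expected change in $r(C_J)$ is at least

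$$\frac j\ell\bigl(r(C_J\cup O_i)-r(C_J)\bigr)-\bigl(r(C_J)-r(C_J^{-i})\bigr).$$

Submodularity and monotonicity also give

$$\sum_i\bigl(r(C_J\cup O_i)-r(C_J)\bigr)\ge r(O)-r(C_J)$$

and, after grouping the indices by tag,

$$\sum_i\bigl(r(C_J)-r(C_J^{-i})\bigr)\le\sum_{\kappa\in J}\bigl(r(C_J)-r(C_{J\setminus\{\kappa\}})\bigr).$$

Average over $|J|=j$. The expected changes in $\rho_j$, summed over $i$, are then at least

$$\frac j\ell\bigl(r(O)-\rho_j\bigr)-j(\rho_j-\rho_{j-1})=j\Bigl(\frac{r(O)}\ell-q\rho_j+\rho_{j-1}\Bigr).$$

No replacement increases $\Phi$. Multiplying by the coefficients in $\Phi$ and summing, the terms in $\rho_j$ telescope, and we obtain

$$0\ge(1-q^{-\ell})\,r(O)-\rho_\ell+\sum_i|C_i|-\sum_i|O_i|.$$

Since $r(O)\le\delta$, the lemma follows. ∎

## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[2] S. Terasaki and K. Sato, "Minimal controllability problems on linear structural descriptor systems," arXiv:2011.04159.

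[3] W. Mader, "Homomorphieeigenschaften und mittlere Kantendichte von Graphen," *Math. Ann.*, vol. 174, 1967.

[4] N. Alon, P. Seymour, and R. Thomas, "A separator theorem for graphs with an excluded minor and its applications," *Proc. STOC*, 1990.

[5] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, vol. 9, 1980.

[6] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[7] S. Pequito, S. Kar, and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," arXiv:1309.5868.

[8] A. Olshevsky, "Minimum input selection for structural controllability," arXiv:1407.2884.

[9] S. Pequito, S. Kar, and A. P. Aguiar, "On the complexity of the constrained input selection problem for structural linear systems," arXiv:1404.0072.

[10] S. Moothedath, P. Chaporkar, and M. N. Belur, "Approximating constrained minimum cost input-output selection for generic arbitrary pole placement in structured systems," arXiv:1705.09600.

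[11] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Input selection for performance and controllability of structured linear descriptor systems," arXiv:1412.3868.

[12] S. Terasaki and K. Sato, "Minimal controllability problem on linear structural descriptor systems with forbidden nodes," arXiv:2112.07124.

[13] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *Proc. STOC*, 2014.

[14] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[15] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[16] V. Kann, "Maximum bounded 3-dimensional matching is MAX SNP-complete," *Inf. Process. Lett.*, vol. 37, 1991.

[17] N. Buchbinder and M. Feldman, "Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint," arXiv:2408.03583.

[18] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Comput.*, vol. 43, 2014.

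[19] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, vol. 42, 2017.

[20] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[21] E. J. Kim, A. Langer, C. Paul, F. Reidl, P. Rossmanith, I. Sau, and S. Sikdar, "Linear kernels and single-exponential algorithms via protrusion decompositions," *ACM Trans. Algorithms*, vol. 12, 2016.

[22] B. Korte and J. Vygen, *Combinatorial Optimization: Theory and Algorithms*, 5th ed. Springer, 2012.
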